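\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\half}{\tfrac12}

\title{Optimistic Mirror Descent for Sparsity and Arbitrary Curvature:\\ The Optimal Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimistic mirror descent can exploit sparse prediction errors through per-coordinate learning rates, and curved losses through a single regularization weight tuned online. We give one update that does both when the curvature of each loss is an arbitrary positive semidefinite matrix, revealed after the round. On a box in $\R^n$ its regret is $O(\sqrt{\log n})$ times the bound of the best regularizer in hindsight, and we prove that no algorithm can improve the order of this factor. The weights have a closed form and need no prior bound on the gradients, the curvature or the horizon. The guarantee can be smaller than both the per-coordinate bound and the single-weight bound by a factor of nearly $\sqrt n$. When the curvature is aligned with the geometry of the domain, the factor becomes a constant. All upper bounds extend to composite losses.
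\end{abstract}

\section{Introduction}
\label{sec:intro}

In Online Convex Optimization (OCO) a learner plays points $x_1,x_2,\dots$ from a convex set $\Omega\subseteq\R^n$. After each play an adversary reveals a convex loss $f_t$, and the learner pays $f_t(x_t)$. Performance is measured by the regret
\[
R_T(u):=\sum_{t=1}^T \big(f_t(x_t)-f_t(u)\big),\qquad R_T:=\sup_{u\in\Omega}R_T(u).
\]
Gradient descent, and mirror descent more generally, attains the worst-case rate $O(\sqrt T)$ \cite{zinkevich}. Three properties of the data are known to allow smaller regret.

The first is sparsity. On a box with side lengths $D_i$, per-coordinate learning rates give regret $O\big(\sum_i D_i(\sum_t g_t(i)^2)^{1/2}\big)$, where $g_t\in\partial f_t(x_t)$ \cite{duchi,mcmahan}. The second is predictability. Given a guess $\tilde g_t$ of $g_t$, optimistic methods pay only for the error $e_t=g_t-\tilde g_t$ \cite{chiang,rakhlin,mohri,joulani}. The third is curvature. Strongly convex and exp-concave losses admit logarithmic regret \cite{hak}, and Bartlett, Hazan and Rakhlin \cite{bhr} showed how to tune a regularization weight online when the strong convexity parameter $h_t$ varies and is revealed after each round.

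Kamalaruban \cite{kamalaruban} combined these properties in pairs. For sparsity and predictability, that paper proves the per-coordinate bound with $e_t$ in place of $g_t$. For curvature and predictability, its curvature-adaptive theorem gives
\begin{equation}
\label{eq:source}
R_T(u)\le \frac{\gamma+\gamma'}{4}\norm{u-x_1}_2^2+\inf_{\lambda\ge0}\Big\{D^2\lambda+6\sum_{t=1}^T\frac{\norm{e_t}_2^2}{h_1+\dots+h_t+\lambda}\Big\}.
\end{equation}
Here $D$ is the diameter of $\Omega$, and $\gamma,\gamma'$ are bounds on the curvatures and on the algorithm's own weights, which must be known in advance.\footnote{The theorem is stated in \cite{kamalaruban} for a general norm. Its proof takes the Bregman divergence of $\norm{\cdot}^2$ to be $\norm{x-y}^2$, which holds for inner-product norms. We compare with that case.} The bound \eqref{eq:source} ignores sparsity, and it sees only the least curved direction of each loss. For the rank-one curvature of $\beta_t$-convex losses, \cite{kamalaruban} reports that its method does not give a near-optimal weight in closed form.

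Other work has treated further special forms of curvature. Mukkamala and Hein \cite{mukkamala} allow a fixed strong convexity parameter for each coordinate. Kamijima and Ito \cite{kamijima} obtain $O(\frac n\alpha\log T+\sqrt k)$ when all but $k$ losses are $\alpha$-exp-concave, given $\alpha$ and the class of each past loss. Charikar, Pabbaraju and Tewari \cite{charikar} extend the tuning of one weight to non-convex losses, and prove a one-dimensional lower bound for prescribed curvature sequences. Universal methods \cite{metagrad,zhao,asgari} work with less information, since they do not observe the curvature, and their guarantees refer to a scalar level of strong convexity or exp-concavity. Barman, Gopalan and Saha \cite{barman} treat linear losses with a low-rank plus sparse structure that is known in advance.

We ask for all three properties together, with no restriction on the form of the curvature. Let $f_t$ have curvature matrix $H_t\succeq0$. On a box, the common generalization of the per-coordinate bound and \eqref{eq:source} is
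\begin{equation}
\label{eq:optbox}
\OPT_T=\inf_{\Lambda\succ0\text{ diagonal}}\Big\{\sum_{i=1}^nD_i^2\Lambda_{ii}+\sum_{t=1}^Te_t^\top(H_1+\dots+H_t+\Lambda)^{-1}e_t\Big\}.
\end{equation}
The balancing argument of \cite{bhr} relies on the learner's weight being either above or below the best one, so it handles one weight at a time. In \eqref{eq:optbox} there are $n$ weights, coupled by the off-diagonal entries of the $H_t$. To our knowledge, no earlier algorithm was known to compete with \eqref{eq:optbox} within a polylogarithmic factor.

Our contributions are the following.
\begin{itemize}
\item The main result: an update with closed-form weights and $R_T\le\sqrt{17+8\ln n}\;\OPT_T$ (Theorem~\ref{thm:main}). For a domain bounded by $m$ quadratic forms, $n$ is replaced by $m$. The update competes with every way of splitting the errors into a curved part and a sparse part (Corollary~\ref{cor:split}), and it covers $\beta_t$-convex losses (Appendix~\ref{app:beta}).
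\item A matching lower bound: every algorithm loses a factor $\Omega(\sqrt{\log n})$ against \eqref{eq:optbox}, however long the horizon (Theorem~\ref{thm:ratio}).
\item A constant factor when the curvature is aligned with the regularizers (Theorem~\ref{thm:aligned} and Proposition~\ref{prop:block}). In particular, we remove the first term of \eqref{eq:source} and reduce its constants from $(1,6)$ to $(\frac12,1)$.
\item An extension to composite losses (Section~\ref{sec:composite}). In that setting $\OPT_T$ is also a lower bound on the regret for every prescribed sequence of errors (up to sign) and curvatures. This holds up to $O(\sqrt{\log n})$ in general, and up to a constant for diagonal curvature or on a Euclidean ball (Theorem~\ref{thm:instance}).
\end{itemize}
Two proofs are deferred to Appendix~\ref{app:proofs}.

\section{Notation and Background}
\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$ and $H_{a:b}=\sum_{s=a}^bH_s$. The $i$th coordinate of $x\in\R^n$ is $x(i)$. For $\mu\in\R^m_+$ let $|\mu|=\sum_i\mu_i$. For $A\succeq0$, possibly singular, define
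\[
\norm{v}_A^2=v^\top Av,\qquad \norm{e}_{A^{-1}}^2=\sup_{v\in\R^n}\big\{2\ip ev-\norm v_A^2\big\}=\lim_{\varepsilon\downarrow0}e^\top(A+\varepsilon I)^{-1}e\in[0,\infty].
\]
The next facts are immediate from the supremum.

\begin{proposition}
\label{prop:basic}
Let $A,B\succeq0$ and $\theta>0$.
\begin{enumerate}
\item[(i)] $\ip ev\le\half\norm e_{A^{-1}}^2+\half\norm v_A^2$.
\item[(ii)] If $A\succeq\theta B$, then $\norm e_{A^{-1}}^2\le\theta^{-1}\norm e_{B^{-1}}^2$.
\item[(iii)] $\norm{a+b}_{(A+B)^{-1}}^2\le\norm a_{A^{-1}}^2+\norm b_{B^{-1}}^2$.
\end{enumerate}
\end{proposition}

\paragraph{Feedback.} The set $\Omega$ is nonempty, compact and convex. Before round $t$ the learner has an arbitrary guess $\tilde g_t$. After playing $x_t$ it receives $g_t$ and $H_t\succeq0$ such that
\begin{equation}
\label{eq:curv}
f_t(u)\ge f_t(x_t)+\ip{g_t}{u-x_t}+\half\norm{u-x_t}_{H_t}^2\qquad\text{for all }u\in\Omega.
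\end{equation}
One may take $H_t=0$ for a convex loss, $h_tI$ for a strongly convex loss, the Hessian for a quadratic loss, and $2\beta_tg_tg_t^\top$ for a $\beta_t$-convex loss. Throughout, $e_t=g_t-\tilde g_t$.

\paragraph{Geometry.} The learner knows matrices $P_1,\dots,P_m\succeq0$ with
\begin{equation}
\label{eq:geom}
\norm{x-y}_{P_i}\le1\qquad\text{for all }x,y\in\Omega,\ i\in[m].
\end{equation}
Let $P(\mu)=\sum_i\mu_iP_i$. Our benchmark is
\[
\OPT_T=\inf_{\mu\in\R_+^m}\big\{|\mu|+B_T(\mu)\big\},\qquad\text{where}\quad B_T(\mu)=\sum_{t=1}^T\norm{e_t}^2_{(H_{1:t}+P(\mu))^{-1}}.
\]
As in \eqref{eq:source}, it is evaluated on the feedback that the learner actually received. By Proposition~\ref{prop:basic}(ii), $B_T(\theta\mu)\le B_T(\mu)/\theta$ for $0<\theta\le1$. Taking $\theta=\sqrt{c'/c}$ gives
\begin{equation}
\label{eq:scale}
\inf_\mu\big\{c|\mu|+c'B_T(\mu)\big\}\le\sqrt{cc'}\;\OPT_T\qquad(c\ge c'>0).
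\end{equation}

In the \emph{block setting}, the coordinates are partitioned into $m$ blocks with coordinate projections $\Pi_i$, the set $\Pi_i\Omega$ has diameter at most $D_i>0$, and $P_i=\Pi_i/D_i^2$. The case $m=1$ is the geometry of \eqref{eq:source}, and $m=n$ gives \eqref{eq:optbox}. For a sequence of vectors $b=(b_t)$ and $c,c'>0$, minimizing over each $\mu_i$ separately gives
\begin{equation}
\label{eq:sparse}
\inf_\mu\Big\{c|\mu|+c'\sum_{t=1}^T\norm{b_t}^2_{P(\mu)^{-1}}\Big\}=2\sqrt{cc'}\,\mathcal S(b),\qquad \mathcal S(b):=\sum_{i=1}^mD_i\Big(\sum_{t=1}^T\norm{\Pi_ib_t}_2^2\Big)^{1/2}.
\end{equation}

On a box, little is lost by allowing only diagonal $\Lambda$ in \eqref{eq:optbox}. By Nesterov's theorem \cite{nesterov}, every $\Lambda\succeq0$ is dominated by a diagonal $\Lambda'$ with $\sum_iD_i^2\Lambda'_{ii}\le\frac\pi2\max_{x,y\in\Omega}\norm{x-y}_\Lambda^2$. Thus \eqref{eq:optbox} is within a factor $\pi/2$ of the corresponding infimum over all quadratic regularizers.

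\section{Optimistic Mirror Descent with Aligned Curvature}
\label{sec:aligned}

\begin{algorithm}[tb]
\caption{Optimistic Mirror Descent with Matrix Curvature}
\label{alg:template}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $\Lambda_0=0$ and $x_1\in\argmin_{x\in\Omega}\ip{\tilde g_1}{x}$.
\FOR{$t=1,2,\dots$}
\STATE Play $x_t$. Receive $g_t$, $H_t$ and the next guess $\tilde g_{t+1}$.
\STATE Choose $\Lambda_t\succeq\Lambda_{t-1}$ and set $A_t=H_{1:t}+\Lambda_t$.
\STATE Update, breaking ties arbitrarily,
\begin{equation}
\label{eq:update}
x_{t+1}\in\argmin_{x\in\Omega}\ \ip{e_t+\tilde g_{t+1}}{x}+\half\norm{x-x_t}_{A_t}^2.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

All our updates are instances of Algorithm~\ref{alg:template}. This one-step form of optimistic mirror descent, and the argument for Lemma~\ref{lem:template}, come from Joulani, Gy\"orgy and Szepesv\'ari \cite{joulani}. What we add is the choice of $\Lambda_t$.

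Write $v_t=x_t-x_{t+1}$. The guess $\tilde g_{T+1}$ affects neither $R_T$ nor $(e_t,H_t)_{t\le T}$. When bounding $R_T$ we therefore always analyse the run in which $\tilde g_{T+1}=0$. The resulting regret bounds hold for every $T$.

\begin{lemma}
\label{lem:template}
For every $u\in\Omega$, Algorithm~\ref{alg:template} satisfies
\[
R_T(u)\le\sum_{t=1}^T\Big(\ip{e_t}{v_t}-\half\norm{v_t}_{A_t}^2\Big)+\frac12\sum_{t=1}^T\norm{u-x_t}^2_{\Lambda_t-\Lambda_{t-1}}.
\]
\end{lemma}
\begin{proof}
Set $e_0=0$, $A_0=0$ and $x_0=x_1$. For $0\le t\le T$, the optimality of $x_{t+1}$ gives
\begin{equation}
\label{eq:three}
\ip{e_t+\tilde g_{t+1}}{x_{t+1}-u}\le\half\norm{u-x_t}_{A_t}^2-\half\norm{u-x_{t+1}}_{A_t}^2-\half\norm{v_t}_{A_t}^2.
\end{equation}
Since $\tilde g_{T+1}=0$, the left sides add up to
\[
\sum_{t=1}^T\big(\ip{e_t}{x_{t+1}-u}+\ip{\tilde g_t}{x_t-u}\big)=\sum_{t=1}^T\big(\ip{g_t}{x_t-u}-\ip{e_t}{v_t}\big).
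\]
The right sides add up to at most $\frac12\sum_{t=1}^T\big(\norm{u-x_t}^2_{A_t-A_{t-1}}-\norm{v_t}_{A_t}^2\big)$. Now use $A_t-A_{t-1}=H_t+\Lambda_t-\Lambda_{t-1}$ and \eqref{eq:curv}.
\end{proof}

We begin with the case in which curvature and regularizer have the same structure. Let $\mathcal K$ be a linear space of $n\times n$ matrices that contains $I$ and is closed under products and transposition. Examples are the multiples of $I$, the diagonal matrices, and all matrices. Such families of preconditioners are studied in \cite{gupta,xie}. Let $\mathcal E$ be the orthogonal projection onto $\mathcal K$ for the trace inner product. The following rule inserts the curvature into the square-root recursion of AdaGrad \cite{duchi}.

\begin{theorem}
\label{thm:aligned}
Suppose that $H_t\in\mathcal K$ for all $t$, and let $\kappa>0$ satisfy $\norm{x-y}_\Lambda^2\le\kappa\tr\Lambda$ for all $x,y\in\Omega$ and all $0\preceq\Lambda\in\mathcal K$. Then
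\[
A_0=0,\qquad A_t=\Big((A_{t-1}+H_t)^2+\tfrac2\kappa\,\mathcal E(e_te_t^\top)\Big)^{1/2}
\]
defines an instance of Algorithm~\ref{alg:template}, and
\[
R_T\le\inf_{0\preceq\Lambda\in\mathcal K}\Big\{\frac\kappa2\tr\Lambda+\sum_{t=1}^T\norm{e_t}^2_{(H_{1:t}+\Lambda)^{-1}}\Big\}.
\]
\end{theorem}
\begin{proof}
A function of a symmetric element of $\mathcal K$ is a polynomial in that element, so it lies in $\mathcal K$. The matrix $E_t=\mathcal E(e_te_t^\top)$ is symmetric, and $\tr(XE_t)=e_t^\top Xe_t$ for symmetric $X\in\mathcal K$. Taking for $X$ the negative part of $E_t$ shows that $E_t\succeq0$. Let $M_t=A_{t-1}+H_t$. The square root is operator monotone, so $A_t\succeq M_t$. Hence $\Lambda_t=A_t-H_{1:t}$ lies in $\mathcal K$ and has increments $A_t-M_t\succeq0$.

For symmetric $X$ and $Y\succ0$ define
\begin{equation}
\label{eq:phi}
\Phi(X,Y):=\tr(Y^{-1}X^2)-\tr Y=\tr\big((X-Y)Y^{-1}(X-Y)\big)+2\tr(X-Y)\ \ge\ 2\tr(X-Y).
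\end{equation}
With $X=M_t$ and $Y=A_t+\varepsilon I$, this gives
\[
\tfrac2\kappa\,e_t^\top Y^{-1}e_t=\tr(Y^{-1}A_t^2)-\tr(Y^{-1}M_t^2)\le\tr A_t-2\tr M_t+\tr Y.
\]
Letting $\varepsilon\downarrow0$ yields $\norm{e_t}_{A_t^{-1}}^2\le\kappa\tr(\Lambda_t-\Lambda_{t-1})$. Lemma~\ref{lem:template} and Proposition~\ref{prop:basic}(i) then give $R_T\le\kappa\tr\Lambda_T$.

Now fix $\Lambda\in\mathcal K$. We may assume $\Lambda\succ0$, by adding $\varepsilon I$ and letting $\varepsilon\downarrow0$. Put $Y_t=H_{1:t}+\Lambda$. Since $M_t-Y_t=A_{t-1}-Y_{t-1}$ and $Y_t^{-1}\preceq Y_{t-1}^{-1}$, the second expression in \eqref{eq:phi} shows that $\Phi(M_t,Y_t)\le\Phi(A_{t-1},Y_{t-1})$. The first expression shows that $\Phi(A_t,Y_t)=\Phi(M_t,Y_t)+\frac2\kappa\norm{e_t}_{Y_t^{-1}}^2$. As $\Phi(0,\Lambda)=-\tr\Lambda$, we obtain
\[
2\tr(\Lambda_T-\Lambda)\le\Phi(A_T,Y_T)\le-\tr\Lambda+\frac2\kappa\sum_{t=1}^T\norm{e_t}_{Y_t^{-1}}^2.
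\]
Multiplying by $\kappa/2$ and rearranging bounds $\kappa\tr\Lambda_T$ as claimed.
\end{proof}

For multiples of $I$ we may take $\kappa=D^2/n$, and the theorem becomes
\[
R_T\le\inf_{\lambda>0}\Big\{\frac{D^2\lambda}2+\sum_{t=1}^T\frac{\norm{e_t}_2^2}{h_{1:t}+\lambda}\Big\},
\]
which improves every term of \eqref{eq:source}. For $H_t=0$, diagonal matrices give $\sqrt2\sum_iD_i(\sum_te_t(i)^2)^{1/2}$ after rescaling the coordinates, and full matrices give $\sqrt2D\tr\big((\sum_te_te_t^\top)^{1/2}\big)$. These are the two adaptive bounds of \cite[Section 3]{kamalaruban}, without the prior bound on the errors assumed there.

\section{Optimistic Mirror Descent with Arbitrary Curvature}
\label{sec:main}

We now drop all assumptions on the $H_t$. Curvature can then tie coordinates together, so an error in one coordinate may be cheapest to control by regularizing another. The size of $e_t(i)$ no longer tells us how much weight coordinate $i$ needs.

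Algorithm~\ref{alg:main} looks instead at how the iterate moved. It multiplies each weight by a factor that grows with the movement in the corresponding direction. It also adds a term proportional to the part $\delta_t$ of the instantaneous regret that has not been paid for. Step sizes driven by movement appear in \cite{bach,ene}, and regularization proportional to an observed gap appears in \cite{derooij,orabona}. The combination of a multiplicative and an additive increase is borrowed from online covering \cite{alon,buchbinder}.

\begin{algorithm}[tb]
\caption{Sparsity and Curvature Adaptive Optimistic Mirror Descent}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $P_1,\dots,P_m$ satisfying \eqref{eq:geom}, and a probability vector $p$ on $[m]$ with positive entries.
\STATE {\bfseries Initialize:} $\lambda_1=0\in\R^m$ and $x_1\in\argmin_{x\in\Omega}\ip{\tilde g_1}{x}$.
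\FOR{$t=1,2,\dots$}
\STATE Play $x_t$. Receive $g_t$, $H_t$ and $\tilde g_{t+1}$.
\STATE Compute $x_{t+1}$ from \eqref{eq:update} with $A_t=H_{1:t}+P(\lambda_t)$.
\STATE Set $v_t=x_t-x_{t+1}$ and $z_{t,i}=\norm{v_t}_{P_i}^2\in[0,1]$ for $i\in[m]$.
\STATE Choose any probability vector $q_t$ on $[m]$, for example $q_t=p$, and update
\begin{align}
\delta_t&=\Big[\ip{e_t}{v_t}-\half\norm{v_t}_{H_{1:t}}^2-\tfrac16\ip{\lambda_t}{z_t}\Big]_+,\nonumber\\
\lambda_{t+1,i}&=\big(1+\tfrac13z_{t,i}\big)\lambda_{t,i}+(p_i+q_{t,i})\,\delta_t.\label{eq:weights}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The price of competing with a weight vector $\mu\in\R_+^m$ will be
\[
C(\mu):=11|\mu|+\frac{21}4\sum_{i:\,\mu_i>0}\mu_i\ln\frac{\mu_i}{p_i|\mu|}.
\]
The sum is $|\mu|$ times the relative entropy of $\mu/|\mu|$ with respect to $p$. The function $C$ is positively homogeneous, and it is subadditive by the log-sum inequality. For uniform $p$ we have $C(\mu)\le(11+\frac{21}4\ln m)|\mu|$.

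The idea of the analysis is as follows. A comparator $\mu$ pays for $\delta_t$ except for a term $\half\ip\mu{z_t}$. Once the additive increases have brought the weights to the scale of $|\mu|$, further movement makes them grow exponentially. Large weights in turn enter the regret bound with a negative sign. The next lemma makes this precise.

\begin{lemma}
\label{lem:core}
Algorithm~\ref{alg:main} satisfies $R_T\le2\delta_{1:T}$. Moreover, suppose that $\mu\in\R_+^m$ and $B\ge0$ satisfy
\begin{equation}
\label{eq:hyp}
\delta_{\tau:T}\le\frac12\Big(B+|\mu|+\sum_{t=\tau+1}^T\ip\mu{z_t}\Big)\qquad\text{for every }\tau\in[T].
\end{equation}
Then $R_T\le C(\mu)+\frac32B$.
\end{lemma}
\begin{proof}
Let $\Delta=\delta_{1:T}$, $L=|\lambda_{T+1}|$ and $M=\sum_{t=1}^T\ip{\lambda_t}{z_t}$. Summing \eqref{eq:weights} over $i$ and $t$ gives $L=M/3+2\Delta$. The weights are nondecreasing, so Lemma~\ref{lem:template} applies with $\Lambda_t=P(\lambda_t)$. Since $\norm{v_t}_{A_t}^2=\norm{v_t}_{H_{1:t}}^2+\ip{\lambda_t}{z_t}$, its first term is at most $\Delta-M/3$. By \eqref{eq:geom}, its second term is at most $L/2$. Hence
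\begin{equation}
\label{eq:neg}
R_T\le\Delta-\frac M3+\frac L2=3\Delta-\frac L2\le2\Delta.
\end{equation}

Let $W=|\mu|$. If $W=0$, then \eqref{eq:hyp} with $\tau=1$ gives $R_T\le B$. If $\Delta<2W$, then $R_T\le4W\le C(\mu)$. So assume $\Delta\ge2W>0$, and let $\tau$ be the first round with $\delta_{1:\tau}\ge2W$. Put
\[
Z=\sum_{t=\tau+1}^Tz_t,\qquad \bar\mu=\frac\mu W,\qquad K=\sum_{i:\,\mu_i>0}\bar\mu_i\ln\frac{\bar\mu_i}{p_i},\qquad y=\frac L{2W}.
\]
The additive part of \eqref{eq:weights} gives $\lambda_{\tau+1,i}\ge2Wp_i$. For $z\in[0,1]$ we have $1+z/3\ge(4/3)^z\ge\exp(2z/7)$. The multiplicative part therefore gives $\lambda_{T+1,i}\ge2Wp_i\exp(2Z_i/7)$. Summing over $i$ and using Jensen's inequality,
\[
y\ge\sum_{i:\,\mu_i>0}\bar\mu_i\exp\Big(\frac27Z_i-\ln\frac{\bar\mu_i}{p_i}\Big)\ge\exp\Big(\frac27\ip{\bar\mu}Z-K\Big).
\]
Thus $\ip\mu Z\le\frac72W(K+\ln y)$. By the choice of $\tau$ and \eqref{eq:hyp},
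\[
\Delta\le2W+\delta_{\tau:T}\le\frac52W+\frac B2+\frac74W(K+\ln y).
\]
Substituting this and $L/2=Wy$ in \eqref{eq:neg} gives
\[
R_T\le\frac32B+\frac{21}4WK+W\Big(\frac{15}2+\frac{21}4\ln y-y\Big).
\]
Finally, $\max_{y>0}\{\frac{21}4\ln y-y\}=\frac{21}4(\ln\frac{21}4-1)<\frac72$, so the last bracket is less than $11$.
\end{proof}

\begin{theorem}[Main theorem]
\label{thm:main}
For any guesses, any losses satisfying \eqref{eq:curv} and every $T$, the regret of Algorithm~\ref{alg:main} satisfies
\[
R_T\le\inf_{\mu\in\R_+^m}\Big\{C(\mu)+\frac32\sum_{t=1}^T\norm{g_t-\tilde g_t}^2_{(H_{1:t}+P(\mu))^{-1}}\Big\}.
\]
In particular, for uniform $p$,
\[
R_T\le\sqrt{17+8\ln m}\;\OPT_T.
\]
\end{theorem}
\begin{proof}
Fix $\mu$ with $B_T(\mu)<\infty$. Proposition~\ref{prop:basic}(i) with $A=H_{1:t}+P(\mu)$ gives
\[
\delta_t\le\half\norm{e_t}^2_{(H_{1:t}+P(\mu))^{-1}}+\half\ip\mu{z_t}.
\]
Since $\ip\mu{z_\tau}\le|\mu|$, condition \eqref{eq:hyp} holds with $B=B_T(\mu)$, and Lemma~\ref{lem:core} gives the first claim. The second follows from \eqref{eq:scale}, because $\frac32(11+\frac{21}4\ln m)\le17+8\ln m$.
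\end{proof}

The theorem holds for any choice of the vectors $q_t$. With a suitable choice, the same run also satisfies a bound without the logarithm for the block-diagonal part of the curvature.

\begin{proposition}
\label{prop:block}
In the block setting, suppose that in round $t$ the learner has a block-diagonal matrix $K_t$ with $0\preceq K_t\preceq H_{1:t}$. Let
\[
\rho_{t,i}=\Big[\ip{\Pi_ie_t}{v_t}-\half\norm{\Pi_iv_t}^2_{K_t}-\tfrac16\lambda_{t,i}z_{t,i}\Big]_+,
\]
and take $q_t=\rho_t/|\rho_t|$, or $q_t=p$ if $\rho_t=0$. Then Algorithm~\ref{alg:main} also satisfies
\[
R_T\le\inf_{\mu\in\R^m_+}\Big\{6|\mu|+\sum_{t=1}^T\norm{e_t}^2_{(K_t+P(\mu))^{-1}}\Big\}.
\]
\end{proposition}

By \eqref{eq:sparse} this bound is never more than $2\sqrt6\,\mathcal S(e)$, so the per-coordinate guarantee is retained. If the $H_t$ are block diagonal, then $K_t=H_{1:t}$ gives $R_T\le\sqrt6\,\OPT_T$.

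The next corollary shows what is gained by treating sparsity and curvature together. The splitting in it is chosen in hindsight and is unknown to the algorithm.

\begin{corollary}
\label{cor:split}
In the block setting with uniform $p$, let $e_t=a_t+b_t$ be any splitting of the errors. Suppose that the $a_t$ span a space of dimension at most $r\ge1$, and that $\beta\sum_{s\le t}a_sa_s^\top\preceq H_{1:t}$ for some $\beta>0$ and all $t\le T$. Then Algorithm~\ref{alg:main} satisfies
\[
R_T\le\frac r\beta\Big(11+\frac32\ln\Big(1+\frac{\beta^2V}{r^2}\Big)\Big)+2\sqrt{17+8\ln m}\;\mathcal S(b),\qquad V=m\sum_{t,i}D_i^2\norm{\Pi_ia_t}_2^2.
\]
\end{corollary}
\begin{proof}
Let $G_t=\frac r\beta P(p)+\beta\sum_{s\le t}a_sa_s^\top$. Apply Theorem~\ref{thm:main} with $\mu=\frac r\beta p+\nu$, where $\nu\in\R_+^m$. Subadditivity of $C$ and Proposition~\ref{prop:basic}(ii),(iii) give
\[
R_T\le\frac{11r}\beta+\frac32\sum_t\norm{a_t}^2_{G_t^{-1}}+\Big(11+\frac{21}4\ln m\Big)|\nu|+\frac32\sum_t\norm{b_t}^2_{P(\nu)^{-1}}.
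\]
Minimize the last two terms over $\nu$ using \eqref{eq:sparse}. For the remaining sum we argue as in \cite{hak}. We have $\beta\norm{a_t}^2_{G_t^{-1}}=1-\det G_{t-1}/\det G_t\le\ln(\det G_t/\det G_{t-1})$. The matrix $G_0^{-1/2}(G_T-G_0)G_0^{-1/2}$ has rank at most $r$ and trace $\beta^2V/r$. By concavity of the logarithm, $\ln(\det G_T/\det G_0)\le r\ln(1+\beta^2V/r^2)$.
\end{proof}

For an example, let $\Omega=[-1,1]^n$ with $n\ge2$, let $a=(1,\dots,1)/\sqrt n$ and $\tilde g_t=0$, and take
\[
f_t(x)=\pm x(i_t)\pm\ip ax+\frac{\ip ax^2}{4\sqrt n},
\]
with arbitrary signs, where $i_t=i$ in at most $T/i^2$ rounds. Here $H_t=aa^\top/(2\sqrt n)$, and $g_t$ is a signed basis vector plus $c_ta$ with $|c_t|\in[\frac12,\frac32]$. Corollary~\ref{cor:split} with $m=n$, $a_t=c_ta$, $r=1$ and $\beta=2/(9\sqrt n)$ gives
\[
R_T=O\big(\sqrt n\log T+\sqrt T\log^{3/2}n\big).
\]
The per-coordinate bound is $\Omega(\sqrt{nT})$, because each coordinate $i\ge2$ has $|g_t(i)|\ge1/(2\sqrt n)$ in at least $3T/4$ rounds. Diagonal curvature cannot help, since the only diagonal matrix between $0$ and $H_{1:t}$ is $0$. A single weight cannot help either, even if it is combined with the full matrices $H_t$. Indeed, the component of $g_t$ orthogonal to $a$ has squared norm $1-1/n$, so
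\[
\inf_{\lambda>0}\Big\{D^2\lambda+\sum_t\norm{g_t}^2_{(H_{1:t}+\lambda I)^{-1}}\Big\}\ge4\sqrt{(n-1)T}.
\]
For $T=n$, these bounds and \eqref{eq:source} are $\Omega(n)$, while ours is $O(\sqrt n\log^{3/2}n)$.

For smooth losses, the same algorithm gives a gradient-variation bound in the sense of \cite{chiang}, without knowing the smoothness.

\begin{corollary}
\label{cor:variation}
Let $f_0=0$, $\tilde g_1=0$ and $\tilde g_{t+1}=g_t=\nabla f_t(x_t)$. Suppose that the losses are twice continuously differentiable, with $0\preceq\nabla^2f_t\preceq P(\ell)$ on $\Omega$ for some $\ell\in\R_+^m$. Then Algorithm~\ref{alg:main} satisfies
\[
R_T\le3C(\ell)+\inf_{\mu\in\R_+^m}\Big\{C(\mu)+\frac32\sum_{t=1}^T\norm{\nabla f_t(x_t)-\nabla f_{t-1}(x_t)}^2_{(H_{1:t}+P(\mu))^{-1}}\Big\}.
\]
\end{corollary}
\begin{proof}
Let $d_t=\nabla f_t(x_t)-\nabla f_{t-1}(x_t)$, $v_0=0$ and $z_0=0$. Integrating the Hessian of $f_{t-1}$ gives $e_t=d_t-N_tv_{t-1}$ with $0\preceq N_t\preceq P(\ell)$. Hence
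\[
\delta_t\le\half\norm{d_t}^2_{(H_{1:t}+P(\mu))^{-1}}+\half\ip{\mu+\ell}{z_t}+\half\ip\ell{z_{t-1}}.
\]
Sum over $t\ge\tau$ and bound the entries of $z_{\tau-1}$ and $z_\tau$ by $1$. This proves \eqref{eq:hyp} with $\mu+3\ell$ in place of $\mu$, and with $B$ the sum in the statement. Lemma~\ref{lem:core} and $C(\mu+3\ell)\le C(\mu)+3C(\ell)$ finish the proof.
\end{proof}

\section{Composite Losses}
\label{sec:composite}

Suppose now that the loss in round $t$ is $f_t+\psi_t$, where $\psi_t$ is continuous on $\Omega$ and is known before the round. Regret is measured on the sum, and both terms may supply curvature. Let $f_t$ satisfy \eqref{eq:curv} with a matrix $H_t'\succeq0$, let $\psi_t-\half\norm\cdot^2_{H_t''}$ be convex for a known $H_t''\succeq0$, and set $H_t=H_t'+H_t''$. We do not linearize $\psi_t$. The first point minimizes $\ip{\tilde g_1}x+\psi_1(x)$, and \eqref{eq:update} becomes
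\begin{equation}
\label{eq:comp}
x_{t+1}\in\argmin_{x\in\Omega}\ \ip{e_t+\tilde g_{t+1}}x+\psi_{t+1}(x)+\half\norm{x-x_t}_{A_t}^2.
\end{equation}

\begin{lemma}
\label{lem:comp}
With the update \eqref{eq:comp} and the convention $\psi_{T+1}=0$, the inequality of Lemma~\ref{lem:template} holds for the composite regret.
\end{lemma}
\begin{proof}
Put $H''_{T+1}=0$. The objective in \eqref{eq:comp} stays convex after subtracting $\half\norm\cdot^2_{A_t+H''_{t+1}}$. Its value at $u$ therefore exceeds its minimum by at least $\half\norm{u-x_{t+1}}^2_{A_t+H''_{t+1}}$. This is \eqref{eq:three} with
\[
\psi_{t+1}(x_{t+1})-\psi_{t+1}(u)+\half\norm{u-x_{t+1}}^2_{H''_{t+1}}
\]
added to the left side. Sum over $0\le t\le T$ as before. The added quadratic terms cancel the part $H_t''$ of $A_t-A_{t-1}$, and \eqref{eq:curv} cancels the part $H_t'$.
\end{proof}

Our proofs use the update rule only through Lemma~\ref{lem:template} and the fact that the iterates lie in $\Omega$. Every upper bound in Sections~\ref{sec:aligned} and~\ref{sec:main} therefore holds for composite losses, with the same constants.

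\section{Lower Bounds}
\label{sec:lower}

In this section the learner may be randomized and may see each loss function in full after playing. We first show that the factor $\sqrt{\log n}$ in Theorem~\ref{thm:main} is necessary, even without guesses or composite terms. The adversary descends a binary tree in phases, as in lower bounds for online learning \cite{bendavid} and online covering \cite{alon,buchbinder}. The new ingredient is curvature that makes the gradients of all phases equivalent, in hindsight, to vectors on a single block of coordinates.

\begin{theorem}
\label{thm:ratio}
Let $n\ge5$, $k=\lfloor\log_4(n-1)\rfloor$, $T\ge k$, $\Omega=[-1,1]^n$ and $\tilde g_t=0$. There is a random sequence of convex quadratic losses, drawn before play, with Hessians $H_t\preceq I/\sqrt n$ and gradients of Euclidean norm at most $3$, such that every learner has
\[
\E R_T\ge\tfrac12\sqrt{kT},
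\]
while on every run the benchmark \eqref{eq:optbox} satisfies
\[
\OPT_T\le12\sqrt T+20k\sqrt n\,(1+\ln T).
\]
Consequently, for every sufficiently large $T$, a guarantee $R_T\le\alpha\,\OPT_T$ requires $\alpha\ge\sqrt k/25$, even in expectation.
\end{theorem}
\begin{proof}
Label one coordinate $0$, and label $4^k$ others by the pairs $(\sigma,\xi)\in\{\pm1\}^k\times\{\pm1\}^k$. The vectors $u^\nu$ and $c^{\sigma,j}$ below vanish on any remaining coordinates. For $\nu\in\{\pm1\}^k$ define $u^\nu\in\Omega$ by $u^\nu(0)=1$ and
\[
u^\nu(\sigma,\xi)=\begin{cases}\xi_l&\text{if $l$ is the first index at which $\nu$ and $\sigma$ differ,}\\0&\text{if }\nu=\sigma.\end{cases}
\]
For $\sigma\in\{\pm1\}^k$ and $j\in[k]$ define $c^{\sigma,j}$ by
\[
\ip{c^{\sigma,j}}x=x(0)-2^{1-k}\sum_{\xi}\xi_j\,x(\sigma,\xi).
\]
Then $\norm{c^{\sigma,j}}_2^2=1+2^{2-k}\le3$. By orthogonality of the functions $\xi\mapsto\xi_l$, the product $\ip{c^{\sigma,j}}{u^\nu}$ equals $-1$ if $\nu$ and $\sigma$ first differ at $j$, and $+1$ otherwise. In particular,
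\begin{equation}
\label{eq:key}
\ip{c^{\sigma,j}}{u^\nu}=\sigma_j\nu_j\qquad\text{whenever }\nu_l=\sigma_l\text{ for all }l<j.
\end{equation}

\emph{The losses.} There are $k$ phases of $N=\lfloor T/k\rfloor\ge T/(2k)$ rounds each, and any later rounds have zero loss. Let $\epsilon_t$ be independent uniform signs. Let $S_j$ be their sum over phase $j$, and let $\omega_j$ be the sign of $S_j$, with $\omega_j=1$ if $S_j=0$. Set
\[
c_j=c^{(\omega_1,\dots,\omega_{j-1},1,\dots,1),\,j},\qquad U_j=\operatorname{span}\{u^\nu:\nu_l=\omega_l\text{ for all }l<j\},
\]
and let $Q_j$ be the orthogonal projection onto $U_j^\perp$. These objects depend only on earlier phases. In phase $j$ the loss is
\[
f_t(x)=-\epsilon_t\ip{c_j}x+\frac1{2\sqrt n}\norm{Q_jx}_2^2.
\]
Its Hessian is $H_t=Q_j/\sqrt n$, and its gradient has norm at most $\sqrt3+1$ on $\Omega$.

\emph{The regret.} Since $\epsilon_t$ is independent of $(c_j,x_t)$, we have $\E f_t(x_t)\ge0$. The point $u^\omega$ lies in every $U_j$, and $\ip{c_j}{u^\omega}=\omega_j$ by \eqref{eq:key}. Its total loss is therefore $-\sum_j|S_j|$. Khintchine's inequality $\E|S_j|\ge\sqrt{N/2}$ \cite{szarek} gives $\E R_T\ge k\sqrt{N/2}\ge\frac12\sqrt{kT}$.

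\emph{The benchmark.} For $t$ in phase $j$, split $g_t=a_t+b_t$ with
\[
b_t=-\epsilon_t\omega_jc^{\omega,j},\qquad a_t=-\epsilon_t\big(c_j-\omega_jc^{\omega,j}\big)+\frac{Q_jx_t}{\sqrt n}.
\]
In the later rounds take $a_t=b_t=0$. By \eqref{eq:key}, both $c_j$ and $\omega_jc^{\omega,j}$ have inner product $\nu_j$ with each generator $u^\nu$ of $U_j$. Hence $a_t\in U_j^\perp$. Also $\norm{a_t}_2^2\le(2\sqrt3+1)^2<20$. In the $s$th round of the phase we have $H_{1:t}\succeq sQ_j/\sqrt n$, so $\norm{a_t}^2_{H_{1:t}^{-1}}\le20\sqrt n/s$.

In all phases, $b_t$ has modulus $1$ at coordinate $0$, has modulus $2^{1-k}$ at the same $2^k$ coordinates $(\omega,\xi)$, and is zero elsewhere. Since $D_i=2$, this gives $\mathcal S(b)\le6\sqrt T$. Proposition~\ref{prop:basic}(iii) and \eqref{eq:sparse} now yield
\[
\OPT_T\le2\mathcal S(b)+\sum_t\norm{a_t}^2_{H_{1:t}^{-1}}\le12\sqrt T+20k\sqrt n\,(1+\ln T).
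\]
For large $T$ the right side is at most $\frac{25}2\sqrt T$, which proves the last claim.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:ratio} show that the optimal competitive ratio against \eqref{eq:optbox} is $\Theta(\sqrt{\log n})$. The next theorem shows that the benchmark itself is nearly the right measure of difficulty for every sequence of errors and curvatures.

\begin{theorem}
\label{thm:instance}
Let $\sum_iP_i\succ0$, $\Omega=\{x:\norm x_{P_i}\le\frac12\text{ for all }i\}$ and $\tilde g_t=0$. Fix any vectors $e_1,\dots,e_T$ and matrices $H_1,\dots,H_T\succeq0$. There are random composite losses with $f_t=\pm\ip{e_t}\cdot$ and with $\psi_t$ quadratic of Hessian $H_t$, such that every learner, even one that knows $(e_t,H_t)_{t\le T}$ in advance, has
\[
\E R_T\ge\frac{\OPT_T}{16\sqrt{\ln(4m)}}.
\]
In the block setting with block-diagonal $H_t$, the right side can be replaced by $\OPT_T/19$.
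\end{theorem}

The signs do not affect $\OPT_T$. So for a Euclidean ball with arbitrary curvature, and for a box with diagonal curvature, the minimax regret of this game lies between $\OPT_T/19$ and $\sqrt6\,\OPT_T$.

\section{Discussion}

One mirror descent step per round is enough to exploit sparsity, predictability and arbitrary curvature together. On a box, the price of tuning the regularizer online is a constant for diagonal curvature and $\Theta(\sqrt{\log n})$ for general curvature.

Like \cite{bhr,kamalaruban}, we assume that a valid curvature bound is revealed after each round, so our results do not subsume those of universal methods. For dense $H_t$, the update \eqref{eq:update} stores an $n\times n$ matrix and minimizes a quadratic over $\Omega$, as the Online Newton Step does \cite{hak}. Two questions remain open. For a prescribed sequence with unaligned curvature, Theorems~\ref{thm:main} and~\ref{thm:instance} determine the minimax regret only up to a factor $O(\log m)$. We also do not know the optimal ratio when the regularizer ranges over a general family $\mathcal K$ as in Theorem~\ref{thm:aligned} and the curvature lies outside $\mathcal K$.

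\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Since $K_t\preceq H_{1:t}$ is block diagonal, $\delta_t\le|\rho_t|$, and hence $q_{t,i}\delta_t\le\rho_{t,i}$. Let $S_{t,i}=\sum_{s\le t}q_{s,i}\delta_s$. Then $\lambda_{t,i}\ge S_{t-1,i}$ by \eqref{eq:weights}.

Fix $\mu$ and put $\eta_{t,i}=\norm{\Pi_ie_t}^2_{(K_t+P(\mu))^{-1}}$. Proposition~\ref{prop:basic}(i), applied to $\Pi_ie_t$ and $\Pi_iv_t$, gives
\[
\rho_{t,i}\le\half\eta_{t,i}+\tfrac16[3\mu_i-\lambda_{t,i}]_+\,z_{t,i}\le\half\eta_{t,i}+[3\mu_i-S_{t-1,i}]_+.
\]
Therefore $S_{t,i}\le\max\{S_{t-1,i},3\mu_i\}+\half\eta_{t,i}$. By induction, $S_{T,i}\le3\mu_i+\half\sum_t\eta_{t,i}$. The matrix $K_t+P(\mu)$ is block diagonal, so $\sum_i\eta_{t,i}=\norm{e_t}^2_{(K_t+P(\mu))^{-1}}$. The claim follows from $R_T\le2\delta_{1:T}=2\sum_iS_{T,i}$, by Lemma~\ref{lem:core}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
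We combine random linear terms with quadratics whose centres drift, as in \cite{abernethy,charikar}, and choose the drift by duality. Consider the concave program
\[
\max_{w_1,\dots,w_T\in\R^n}\ \sum_{t=1}^T\Big(2\ip{e_t}{w_t}-\norm{w_t}^2_{H_{1:t}}\Big)\qquad\text{subject to}\quad\sum_{t=1}^T\norm{w_t}_{P_i}^2\le1\quad(i\in[m]).
\]
Its feasible set is compact, $w=0$ is strictly feasible, and its Lagrange dual function is $|\mu|+B_T(\mu)$. Its value is therefore $\OPT_T$. Fix a maximizer $w$ and let $d_t$ be the $t$th summand of the objective. Each $d_t$ is nonnegative, since otherwise replacing $w_t$ by $0$ would increase the objective.

Let $\epsilon_t$ be independent uniform signs, $\theta=1/(6\sqrt{\ln(4m)})\le1/6$, and $Y_t=-\theta\sum_{s\le t}\epsilon_sw_s$. Let $\chi_t$ be the indicator that $\norm{Y_s}_{P_i}\le1/3$ for all $s<t$ and all $i$. Define the stopped walk
\[
y_t=-\theta\sum_{s\le t}\chi_s\epsilon_sw_s.
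\]
Each step has $P_i$-seminorm at most $1/6$, so $y_t\in\Omega$ for all $t$.

We use the following inequality \cite[Theorem 3.5]{pinelis}. If a martingale in a Hilbert space starts at $0$ and its increments have norms at most $s_t$, where the constants $s_t$ satisfy $\sum_ts_t^2\le\theta^2$, then its norm ever reaches $r$ with probability at most $2\exp(-r^2/(2\theta^2))$. Applying this to $P_i^{1/2}Y_t$ for each $i$ gives
\[
\Pr(\chi_T=0)\le2m\exp\Big(-\frac1{18\theta^2}\Big)=\frac1{8m}.
\]
In particular, $\E\chi_t\ge3/4$ for all $t\le T$.

Take $f_t(x)=\epsilon_t\ip{e_t}x$ and $\psi_t(x)=\half\norm{x-y_{t-1}}_{H_t}^2$. The function $\psi_t$ depends only on earlier signs, so $\epsilon_t$ is independent of $x_t$, and the learner's expected loss is nonnegative. For the comparator $y_T$, orthogonality of martingale increments gives
\[
\E f_t(y_T)=-\theta\ip{e_t}{w_t}\,\E\chi_t,\qquad\E\psi_t(y_T)=\frac{\theta^2}2\sum_{s=t}^T\norm{w_s}^2_{H_t}\,\E\chi_s.
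\]
Summing over $t$, and using $\theta\le1$ and $d_t\ge0$,
\[
\E R_T\ge\sum_{t=1}^T\Big(\theta\ip{e_t}{w_t}-\frac{\theta^2}2\norm{w_t}^2_{H_{1:t}}\Big)\E\chi_t\ge\frac\theta2\sum_{t=1}^Td_t\,\E\chi_t\ge\frac{3\theta}8\,\OPT_T.
\]
This is the first claim.

In the block-diagonal case, $\Omega$ is a product of balls and $\OPT_T$ is the sum of the benchmarks of the blocks. Run the construction with $m=1$ in each block, using the same signs, and add the losses. The bound for a block used only that $\epsilon_t$ is independent of $x_t$, so it still holds. The regrets of the blocks add up, and $16\sqrt{\ln4}<19$.
\end{proof}

\section{Optimistic Mirror Descent with $\beta$-convex Losses}
\label{app:beta}

A loss that is $\beta_t$-convex in the sense of \cite{kamalaruban} satisfies \eqref{eq:curv} with $H_t=2\beta_tg_tg_t^\top$. Exp-concave losses with bounded gradients are of this kind \cite{hak}, and we allow $\beta_t=0$. For such losses, \eqref{eq:weights} is a closed-form choice of regularization weights that competes with the best choice in hindsight. Corollary~\ref{cor:split} makes the guarantee explicit.

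\begin{corollary}
\label{cor:beta}
In the block setting with uniform $p$, let each $f_t$ be $\beta_t$-convex. For $\beta>0$ define $J_\beta\subseteq[T]$ as follows.
\begin{enumerate}
\item[(a)] If $\tilde g_t=0$ for all $t$, let $J_\beta=\{t:2\beta_t<\beta\}$.
\item[(b)] If $\tilde g_t=g_{t-1}$ for all $t$, let $J_\beta=\{t:\min(\beta_{t-1},\beta_t)<2\beta\}$, where $g_0=0$ and $\beta_0=\beta_1$.
\end{enumerate}
Let $V=m\sum_{t,i}D_i^2\norm{\Pi_ie_t}_2^2$. In either case Algorithm~\ref{alg:main} satisfies
\[
R_T\le\inf_{\beta>0}\bigg\{\frac n\beta\Big(11+\frac32\ln\Big(1+\frac{\beta^2V}{n^2}\Big)\Big)+2\sqrt{17+8\ln m}\,\sum_{i=1}^mD_i\Big(\sum_{t\in J_\beta}\norm{\Pi_ie_t}_2^2\Big)^{1/2}\bigg\}.
\]
\end{corollary}
\begin{proof}
Take $(a_t,b_t)=(0,e_t)$ for $t\in J_\beta$, and $(a_t,b_t)=(e_t,0)$ otherwise. In case (a), $\beta a_ta_t^\top\preceq H_t$. In case (b), put $H_0=0$. For $t\notin J_\beta$ we then have
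\[
\beta e_te_t^\top\preceq2\beta\big(g_tg_t^\top+g_{t-1}g_{t-1}^\top\big)\preceq\half(H_t+H_{t-1}).
\]
In both cases $\beta\sum_{s\le t}a_sa_s^\top\preceq H_{1:t}$, so Corollary~\ref{cor:split} applies with $r=n$.
\end{proof}

For $m=1$ and bounded gradients, this gives the rate $O\big(\frac n\beta\log T+\sqrt{|J_\beta|}\big)$ of \cite[Theorem 6.2]{kamijima}. There the threshold is an input to the algorithm. Here the learner observes $\beta_t$, and the bound holds for all thresholds at once. For $m=n$, the poorly curved rounds are charged only through the per-coordinate size of their prediction errors.

\end{document}
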